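\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\title{SHIRE: Information-Theoretic Sharing of RAM Computation with a Constant Fraction of Honest Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study how $n$ mutually distrustful nodes can share the cost of a computation whose result all of them need. We propose SHIRE, which executes any deterministic random access program with running time $T$ and memory $S$, where $T\ge S\ge n^9$, on a public input $x$. Except with probability $T2^{-n}$, every honest node obtains the correct result with $(T/n+|x|)S^{o(1)}$ operations and $S^{1+o(1)}/n$ bits of memory. We assume a synchronous network with private links, in which a known constant fraction of the nodes, however small, is honest. The others may be corrupted adaptively by a computationally unbounded adversary. There is no trusted party, broadcast channel, setup or cryptographic assumption. SHIRE verifies memory accesses by reading at coded addresses, and lets a node acquire secret parities of data that it has never seen. For uniform parallel computations of width at least $n^9$, we further show that the result can be made correct with high probability for any number of malicious nodes, so that the honest fraction is needed only for efficiency.
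\end{abstract}

\section{Introduction}
When the nodes of a network do not trust one another, the usual remedy is replication: every node keeps the whole state and repeats the whole computation. A network of $n$ such nodes has the capacity of one. Can it instead have the capacity of nearly $n$, without relying on cryptography or on an honest majority?

Sahraei and Avestimehr \cite{interpol} answered this question for one task. In their multi-party \textsf{INTERPOL}, each node evaluates a $1/n$ portion of a fixed polynomial and checks the other portions against precomputed secret parities. The total cost per input is comparable to that of a trusted network. Their motivation, shared by the work on coded blockchains and state machines \cite{polyshard,csm}, was to validate general transactions. However, a polynomial that represents a general program can have exponential degree and exponentially many terms. A program also rewrites its memory, and accesses it at locations that are not known in advance.

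We show that nearly the same saving is available for arbitrary programs with a sufficiently large memory. Our algorithm, \textsf{SHIRE}\footnote{\textsf{SHIRE} abbreviates \textbf{sh}ared \textbf{i}nformation-theoretic \textbf{R}AM \textbf{e}xecution.}, divides both the time and the memory of a deterministic random access machine (RAM) among the nodes, up to a subpolynomial factor and the cost of reading the public input. It needs synchronous private links and a known constant fraction of honest nodes, for instance one percent. With high probability, the remaining nodes can neither falsify the result nor prevent its delivery.

Three obstacles have to be overcome. First, a node cannot afford to compute its own parities of the changing memory, and a vote on the content of that memory is useless. We let the node obtain the parities from the others by a private cross-examination. Second, a cheap memory access touches few nodes, and an adaptive adversary can corrupt all of them. We therefore apply a Reed--Solomon code to the \emph{addresses} of many accesses, and let each node read a polynomial extension of the memory at its own coded address. One false access then contradicts the readings of many honest nodes. Third, the nodes cannot agree on who has cheated, since Byzantine agreement is impossible in this setting \cite{psl}. Each node instead settles its own doubts by recomputing a small piece of the execution, and we show that this happens rarely.

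The soundness of \textsf{INTERPOL} holds even if only one node is honest. Our second result recovers this property for wide, uniform parallel computations. The shared machine tabulates the answers of an interactive proof, and each node audits the tables on its own.

\section{Problem Statement}
\label{sec:statement}
A network of $n\ge2$ nodes wishes to run a fixed deterministic RAM program. The program has $S$ memory words and a constant number of registers, each of $O(\log S)$ bits. Its word operations have circuits of size $\mathrm{polylog}(S)$, and it halts within $T$ steps. The memory initially holds an input $x$ of $|x|\le S$ words, followed by zeros. The program and the parameters are public, and every node has read-only access to $x$.

\subsubsection*{\bf The network} Communication proceeds in synchronous rounds, over private and authenticated point-to-point links. Each node has private random coins. There is no broadcast channel and no correlated randomness.

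\subsubsection*{\bf The adversary} The adversary is computationally unbounded and knows $x$. It may corrupt nodes at any time, learning their entire history, and it may speak last in each round. A node is \emph{honest} if it is never corrupted.

\subsubsection*{\bf The costs} The \emph{work} of a node is the number of its bit operations, including every bit that it sends or reads. A node may leave a message unread, and it pays nothing for rounds in which it is idle. Its \emph{memory} does not include the read-only input.

We ask for the following properties.
\begin{itemize}
\item {\bf Soundness with Guaranteed Output:} After the execution, each honest node may look up as many as $S/n^2$ words of the final memory, chosen adaptively. With high probability, every lookup must return the correct word. Aborting is not allowed.
\item {\bf Efficient Computation:} The work of each honest node must be close to $T/n$, apart from reading $x$.
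\item {\bf Efficient Storage:} The memory of each honest node must be close to $S/n$.
\end{itemize}

\subsection{Parallel setup}
\label{sec:parallel}
Our secondary model is a uniform parallel computation of width $w$, a power of two, and depth $D$. Its size is $W=wD$. There are $w$ cells of $\mathrm{polylog}(W)$ bits. Cell $u$ initially holds $u$ and the $u$-th word of $x$, if there is one, padded with zeros. Step $t$ replaces each cell $a(u)$ with
\[
g_t\big(a(u),\,a(u\oplus2^{k_t})\big),
\]
where $g_t$ is a quadratic map over $\F_2$, and a fixed program computes $(g_t,k_t)$ from $t$ in time $\mathrm{polylog}(W)$. The result is the final content of cell $0$. This hypercube model simulates a PRAM with $w$ processors and $O(w)$ memory with polylogarithmic slowdown \cite{ns}. In this setup we ask for soundness against any number of malicious nodes.

\section{Main Results}
\label{sec:main}
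We write $O^*(\cdot)$ to hide a factor $2^{O(\sqrt{\log S}\log\log S)}=S^{o(1)}$. The implied constant may depend on the program and on the honest fraction $\gamma$.

\begin{theorem}
\label{thm:main}
Fix $\gamma\in(0,1]$. In the setup of Section~\ref{sec:statement}, for every program and all $T\ge S\ge n^9$, there is an algorithm with the following guarantee. If at least $\gamma n$ nodes are honest, then with probability at least $1-T2^{-n}$:
\begin{itemize}
\item Every lookup of every honest node is correct.
\item Every honest node has work $O^*(T/n+|x|)$ and memory $O^*(S/n)$.
\end{itemize}
\end{theorem}

\begin{rem}
Theorem~\ref{thm:main} is proved in Section~\ref{sec:shire}. Apart from reading the input, its bounds are within $S^{o(1)}$ of an even division of the program among $n$ trusted nodes. They hold for a single execution, without an amortized initialization, and they do not depend on the depth, degree or access pattern of the computation.
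\end{rem}
\begin{rem}
The saving is in work and memory per node. The algorithm takes $O^*(T)$ rounds, and we claim no reduction in latency. In a blockchain, it would apply to the execution of transactions after they have been agreed upon. We have not optimized the exponent in $S\ge n^9$.
\end{rem}

For parallel computations, correctness need not depend on the honest fraction.

\begin{theorem}
\label{thm:audit}
Fix $\gamma\in(0,1]$. For every computation of Section~\ref{sec:parallel} with $w\ge n^9$, there is an algorithm with the following properties.
\begin{itemize}
\item For any number of malicious nodes, each honest node outputs the correct result with probability at least $1-1/W$.
\item If at least $\gamma n$ nodes are honest, then with probability at least $1-W^{1+o(1)}2^{-n}$ every honest node has work $(W/n+|x|)W^{o(1)}$.
\end{itemize}
\end{theorem}

\begin{rem}
Theorem~\ref{thm:audit} is proved in Section~\ref{sec:audit}. The same statement for all programs would give every time-$T$ computation on a short input an interactive proof with verifier time $T^{8/9+o(1)}$, by taking $n\approx T^{1/9}$ and letting the prover play $n-1$ nodes. We know of no such proof system.
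\end{rem}

\subsection{Comparison with Prior Works}
\textsf{INTERPOL} \cite{interpol} and its interactive successor \cite{ivpe} treat polynomial evaluation. Lagrange coded computing \cite{lcc}, PolyShard \cite{polyshard} and the coded state machine \cite{csm} apply a low-degree polynomial to many separate states, and tolerate a malicious minority. Bj\"orklund and Kaski \cite{camelot} distribute the solution of specific algebraic problems, together with a proof.

General computations have been treated in secure multi-party computation, for a malicious fraction below $1/3$. Damg{\aa}rd, Ishai and Kr{\o}igaard \cite{dik} evaluate circuits with polylogarithmic overhead, plus a term that depends on $n$ and the depth. The closest result to Theorem~\ref{thm:main} is that of Boyle, Chung and Pass \cite{bcp}. They divide the work and memory of RAM programs with polylogarithmic overhead, against \emph{static} corruption of a $1/3-\epsilon$ fraction, using one broadcast per party. Both works have a smaller overhead than ours and also protect private inputs, which we do not.

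Censor-Hillel et al.\ \cite{cfgs} use locally decodable codes to evaluate circuits when any constant fraction of the nodes may \emph{crash}. Their overhead has the same form as ours. Augustine et al.\ \cite{sup} tolerate a majority of malicious workers with a reliable supervisor. To our knowledge, no earlier information-theoretic algorithm divides the work and memory of general programs when there is neither an honest majority nor a trusted party.

Several of our tools are borrowed. The secret parities are those of \cite{interpol}, with a Vandermonde matrix, and their use in decoding is akin to list decoding with side information \cite{gur}. Private cross-examination goes back to refereed games \cite{fk}. Checking an interleaved code through random combinations appears in \cite{ligero}. Evaluating a polynomial on coded inputs is the idea of \cite{lcc}, and multi-point decoding of Reed--Muller codes through extension fields is studied in \cite{cxy}. Charging repeated work to exposed nodes follows dispute control \cite{bh}, where the disputes are public. The audit in Theorem~\ref{thm:audit} is a variant of the proof system of \cite{gkr}.

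Below, logarithms are in base two, bold letters denote sequences, and $\Delta$ denotes a matrix. We use the fact that univariate interpolation and multipoint evaluation take quasilinear time \cite{gg}.

\section{Description of \textsf{SHIRE} and Proof of Theorem~\ref{thm:main}}
\label{sec:shire}
Let $s=2^{\lceil\sqrt{\log S}\rceil}$. If $n\le s^3$, or if $S$ is below a constant, each node can run the program alone. We therefore assume that $n>s^3$ and that $S$ is sufficiently large. We also assume $T<2^n$, as there is otherwise nothing to prove.

We first replace the memory with a sequence of records that are never modified. The next lemma is proved in Appendix~A.

\begin{lemma}
\label{lem:log}
There are a number $R=O(S\log S)$ with $R\ge S$, and functions $\delta$ and $\sigma$ with circuits of size $\mathrm{polylog}(S)$, where $1\le\sigma\le R$, such that the following holds. Let $z_{-1}$ be a public initial record, let the $|x|$ records before it hold $x$, and let all earlier records be zero. Define records of $O(\log^2S)$ bits by
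\begin{equation}
\label{eq:rec}
z_t=\delta\big(z_{t-1},\,z_{t-\sigma(z_{t-1})}\big),\qquad t\ge0.
\end{equation}
For some $N_0=O(T\log S)$ and every $N\ge N_0$, any word of the final memory can be found by reading $O(\log S)$ of the records $z_{N-R},\dots,z_{N-1}$.
\end{lemma}

We choose the parameters as follows.
\begin{itemize}
\item $h=\lceil\gamma n\rceil$ and $\kappa=3n$.
\item $M$ is the power of two in $[n^4,2n^4)$.
\item $B=s^m$ is the least power of $s$ with $(M-1)B\ge R$.
\item $d=ms$ and $d_1=(m+2)d$.
\item $K=s^{m_0}$ is the largest power of $s$ with $dK\le h/4$, and $L=B/K$.
\item $q$ is the least power of two with $q\ge4d_1/\gamma$, and $\E=\F_{q^{m+1}}$.
\end{itemize}
We have $m=O(\sqrt{\log S})$, $q/s=O(m^2)$, $B>n^5/2$, $MB<2sR$ and $h/(4ds)<K\le n/4$. Consequently,
\begin{equation}
\label{eq:par}
\begin{gathered}
L\ge M\ge n^4,\qquad nL=O^*(B),\qquad |\E|\ge4B,\\
ML=O^*(S/n),\qquad (q/s)^m=O^*(1).
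\end{gathered}
\end{equation}

\emph{Block} $b$ consists of the records $z_{bB},\dots,z_{bB+B-1}$. The network produces the blocks in order, and keeps the last $M-1$ of them. These contain every earlier record that the next block needs. The \emph{address} of a record is its block number modulo $M$, together with its position in the block. The execution is divided into \emph{epochs} of $M$ blocks.

Each node keeps its own permanent \emph{blacklist}, and ignores the nodes on it. All requests and checks below concern the remaining nodes, including the node itself. A missing or malformed answer is read as zero.

\subsection{Storing and Reading an Array}
An \emph{array} is a $K\times L$ matrix $\Delta$ whose cells are vectors of length $\mathrm{polylog}(S)$ over $\E$. A block is an array of bit vectors. Fix an $\F_2$-subspace $I\subseteq\F_q$ of size $s$, and identify the positions $0,\dots,B-1$ with $I^m$ through a linear map of their binary digits. The first $m_0$ coordinates give the row $u$, and the others give the column $\ell$. We encode $\Delta$ in two ways.
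\begin{itemize}
\item Fix distinct elements $\zeta_u,\alpha_j\in\E$, one for each row and each node. Let $C_\ell(Z)$ have degree below $K$, with $C_\ell(\zeta_u)=\Delta_{u,\ell}$. The \emph{symbol} of node $j$ is ${\bf c}_j=(C_\ell(\alpha_j))_\ell$.
\item Let $P_\Delta$ be the polynomial map in $m$ variables, of degree below $s$ in each, that agrees with $\Delta$ on $I^m$. Its values on $\F_q^m$ form the \emph{table} of $\Delta$. Cut $\F_q^m$, in lexicographic order, into $n$ nearly equal intervals. Node $j$ \emph{owns} the $j$-th, which is between a $1/(2n)$ and a $2/n$ fraction of the points.
\end{itemize}
The \emph{share} of node $j$ consists of ${\bf c}_j$ and the sequences $(P_\Delta(y,\ell))_\ell$, for the $O^*(1)$ prefixes $y\in\F_q^{m_0}$ of the points that it owns. Entry $\ell$ of a share is a fixed linear function of column $\ell$ of $\Delta$. A share has size $O^*(L)$. By extending one variable at a time, a node obtains its part of the table from its share with work $O^*(L)$. All shares can be computed from $\Delta$ with work $O^*(B)$.

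A node will need $P_\Delta(p)$ for points $p\in\E^m$ outside the table. Write $\E=\F_q(\theta)$, let $\chi$ be the minimal polynomial of $\theta$, and write $p=\pi(\theta)$ with $\pi\in\F_q[Y]^m$ of degree at most $m$. To \emph{read at $p$ with $r$ curves}, the node draws $r$ independent curves
\[
\psi(Y)=\pi(Y)+\chi(Y)(a+a'Y),
\]
with $a,a'$ uniform in $\F_q^m$. For each curve and each $y\in\F_q$, it asks the owner of $\psi(y)$ for the table entry. Note that $P_\Delta\circ\psi$ has degree at most $d_1$ and takes the value $P_\Delta(p)$ at $\theta$. For each curve with more than $d_1$ answers, the node fits a polynomial of degree at most $d_1$ and evaluates it at $\theta$. There is a \emph{conflict} if some fit is impossible or two of these values differ. Otherwise the read returns the common value, or zero if there is none.

Until Section~\ref{sec:adapt}, we fix the set $H$ of honest nodes, with $|H|\ge h$. A read is \emph{lucky} if, on at least one of its curves, the owner of $\psi(y)$ is honest for more than $d_1$ values of $y$.

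\begin{lemma}
\label{lem:read}
For every $p$, a read with $r$ curves is unlucky with probability at most $2^{-r}$. Suppose that the honest nodes answer from the table of $\Delta$ and are not blacklisted. Then a lucky read without a conflict returns $P_\Delta(p)$, and a conflict implies that some answer was wrong.
\end{lemma}
\begin{IEEEproof}
Since $\chi$ has no root in $\F_q$, the points $\psi(y)$ are uniform and pairwise independent. The number of those with honest owners has mean $\lambda\ge\gamma q/2\ge2d_1\ge8$ and variance at most $\lambda$. By Chebyshev's inequality it is at most $d_1$ with probability at most $4/\lambda\le1/2$. The other claims hold because $d_1+1$ correct answers determine $P_\Delta\circ\psi$, and correct answers alone cannot conflict.
\end{IEEEproof}

A \emph{fast} read uses $r_0=\lceil\log(28nMB)\rceil$ curves and has work $O^*(1)$. A \emph{safe} read uses $\kappa$ curves and has work $O^*(n)$.

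\subsection{Secret Parities and Recovery}
A \emph{seed} is a uniform vector $\rho\in\E^\tau$, where $\tau=2n+\kappa$. The \emph{parity} of a sequence of vectors ${\bf v}=(v_0,\dots,v_{L-1})$ is
\[
\phi_\rho({\bf v})=\Big(\sum_{\ell}v_\ell\,\rho_k^{\ell}\Big)_{1\le k\le\tau}.
\]
Since $L\ge n^4$, multipoint evaluation gives the parities of a share under $O(n^3)$ seeds with total work $O^*(L)$. This is what allows each node to answer all of the others.

\begin{lemma}
\label{lem:parity}
Let $V$ be an $\E$-linear space of such sequences, of dimension at most $n$, chosen independently of $\rho$. Then $\phi_\rho$ is injective on $V$ except with probability $2^{-\kappa}$.
\end{lemma}
\begin{IEEEproof}
Reveal $\rho_1,\dots,\rho_\tau$ in turn. While the common kernel in $V$ is nonzero, the next element lowers its dimension with probability at least $1-L/|\E|\ge3/4$. Failure requires at least $\tau-n$ steps at which a nonzero kernel does not shrink. This has probability at most $2^\tau4^{-(\tau-n)}=2^{-\kappa}$.
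\end{IEEEproof}

For each stored block, node $i$ will hold a \emph{key}. For every node $j$ that $i$ has not blacklisted, the key contains $2\kappa$ seeds and the claimed parities of ${\bf c}_j$ under them. The key is \emph{good} if, for every such $j$, more than $\kappa$ of the claims are correct.

To \emph{recover} the block, node $i$ requests all the symbols and forms the span $V$ of the answers. It selects $K$ nodes $j$ all of whose seeds give injective maps on $V$. For each of them it takes the element of $V$ that matches more than $\kappa$ of the claims, and it then interpolates the block.

\begin{lemma}
\label{lem:recover}
Suppose that the key is good, that the honest nodes are not blacklisted and send their true symbols, and that the seeds kept for the honest nodes give injective maps on $V$. Then recovery returns the true block, with work $O^*(n^2L)$.
\end{lemma}
\begin{IEEEproof}
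Every true symbol is a linear combination of any $K$ true symbols. Since $h\ge K$, all true symbols lie in $V$, and there are $K$ nodes to select. For a selected $j$, the true symbol matches more than half of the claims. A second such element of $V$ would share a parity with it, contradicting injectivity. The work consists of finding a basis of $V$, computing its parities, and solving $O(n^2)$ linear systems at $O^*(n^3)$ each.
\end{IEEEproof}

When a read of a \emph{stored} block has a conflict, the reader recovers the block, blacklists the nodes that answered the read wrongly, and continues with the true value.

\subsection{Certificates and Coded Addresses}
A \emph{certificate} for block $b$ is an array whose cell at position $t$ has the following fields.
\begin{itemize}
\item A record $z$.
\item Three \emph{requests} $(\beta,p,v)$, each asserting that the record with address $(\beta,p)$ equals $v$. If $\beta\equiv b\pmod M$, this refers to the record in cell $p$ of the certificate.
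\item Two \emph{copies} $(p,v)$, each asserting that $v$ is the list of the three requests in cell $p$ of the certificate.
\item Auxiliary bits.
\end{itemize}
The cell must satisfy a local condition. Its first copy contains a request for the address of $z_{bB+t-1}$, with some value $v'$. Its second copy contains a request for the address of $z_{bB+t-\sigma(v')}$, with some value $v''$. Finally, $z=\delta(v',v'')$. The auxiliary bits hold the gate values of a circuit that checks this. The condition thus becomes a system $Q(t,\text{cell})=0$ of $\mathrm{polylog}(S)$ quadratic equations in the digits of $t$ and the coordinates of the cell. We include in $Q$ the equation $y^2=y$ for every coordinate $y$.

A certificate is \emph{aligned} if each of the three fields $\beta$ is constant down every column. It is \emph{valid} if it is aligned, $Q$ vanishes in every cell, and all assertions are true.

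\begin{lemma}
\label{lem:cert}
The records of a valid certificate form the true block $b$. A canonical valid certificate $\Delta^*$ can be computed deterministically, with work $O^*(B)$ and at most $2B$ accesses to stored records.
\end{lemma}
\begin{IEEEproof}
In cell $t$, the values $v'$ and $v''$ come from true requests. Each is therefore a stored record or the record of an earlier cell, and the first claim follows from \eqref{eq:rec} by induction on $t$.

For the second, compute the block by \eqref{eq:rec} and sort its $2B$ requests by $\beta$. There are $3L$ columns of $K$ request slots. Fill them in order, starting a new column for each $\beta$. This uses at most $2L+M\le3L$ columns. Fill the unused slots with repeated requests, keeping $\beta$ constant in each column. Then fill in the copies and the gate values.
\end{IEEEproof}

We now turn validity into a property of the shares. Entry $\ell$ of the symbol of node $j$ has the same fields as a cell. If the certificate is aligned, its fields $\beta$ are ordinary block numbers, because a constant is encoded as itself. Its fields $p$ are coded addresses: the linear map from digits to $I^m$, extended over $\E$, takes them to points of $\E^m$. Let $t_\ell(Z)$ be the polynomial of degree below $K$ that interpolates the digits of the positions in column $\ell$. The \emph{residual} of node $j$ in column $\ell$ consists of:
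\begin{itemize}
\item the value of $Q$ at $t_\ell(\alpha_j)$ and entry $\ell$ of the symbol;
\item for each request and each copy, the difference $v-P(p)$, where $P$ is the polynomial of the stored block, or of the certificate fields, to which the assertion refers.
\end{itemize}
It can be computed with five reads.

Let $\Delta$ be any aligned array whose fields $\beta$ are binary. Substituting $t_\ell(Z)$ and $C_\ell(Z)$ in the expressions above gives a vector $G_\ell(Z)$ of polynomials of degree below $dK$. The exact residual of node $j$ is $G_\ell(\alpha_j)$, and
\begin{equation}
\label{eq:valid}
\Delta\text{ is valid}\iff G_\ell(\zeta_u)=0\text{ for all }u,\ell.
\end{equation}
Define a linear code $\mathcal C$ with one coordinate per node. A codeword is specified by one column of cells with constant fields $\beta$, and by any vector $G$ of polynomials of degree below $dK$ that vanishes at every $\zeta_u$. Its $j$-th coordinate is the share entry of node $j$ for that column, together with $G(\alpha_j)$. The shares and exact residuals of a valid certificate form a codeword in each column. Let $\mathcal C_H$ be the restriction of $\mathcal C$ to $H$.

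\subsection{The Algorithm}
Each node computes the blocks that contain $x$ and $z_{-1}$ by itself, one at a time, along with its shares and keys. This takes work $O^*(|x|+B)$. Earlier blocks are zero and need no storage or reads. Every block $b\ge0$ is produced in four steps.

\subsubsection*{\bf Step 1, proposal} Each node volunteers independently with probability $\nu=\log(4M)/h$. A volunteer computes the canonical certificate using fast reads, and sends every node its share. If node $i$ receives at least one proposal and all are equal, this is its \emph{tentative share}. Otherwise it \emph{repairs}, as described below, and takes its share of $\Delta^*$ as its tentative share.

\subsubsection*{\bf Step 2, residuals} Nodes answer queries about the certificate from their tentative shares. Each node draws the curves for $5L$ fast reads and uses them to compute its residuals. If a read of the certificate has a conflict, it repairs. A node that has repaired in Step 1 or 2 takes its exact residuals for $\Delta^*$ if its tentative share is that of $\Delta^*$, and otherwise declares \emph{failure}. A node also declares failure if its fields $\beta$ are not binary.

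\subsubsection*{\bf Step 3, test} Node $i$ sends a fresh seed to all nodes. Each returns the parity of its tentative share and residuals, or reports its failure. The test passes if nobody reports failure and each of the $\tau$ components of the answers agrees with a codeword of $\mathcal C$. If the test fails, node $i$ repairs. It then stores its share of the block, which is the record part of its share of $\Delta^*$ if it has repaired, and of its tentative share otherwise.

\subsubsection*{\bf Step 4, cross-examination} Node $i$ sends each node $j$ its own $2\kappa$ pairs of fresh seeds, and receives the parities of the new symbol of $j$. Next, it \emph{opens} a random seed from each pair by sending it to all nodes, which return the parities of their own symbols. For each opened seed, node $i$ checks that the earlier answer of $j$ and the answers of the other nodes lie on a polynomial of degree below $K$, at the points $\alpha_1,\dots,\alpha_n$. The unopened seeds and their answers form the key. If a check fails, node $i$ repairs and replaces all claims in the key with the true parities.

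\subsubsection*{\bf Repair} The node computes $\Delta^*$, all of its shares and all of its exact residuals, using at most $2B+3nL$ safe reads of stored blocks. It does this at most once per block. Call a message about block $b$ \emph{correct} if it agrees with these data; a report of failure is incorrect. Among the messages used in the comparison or check that failed, the node finds the incorrect ones and gives their senders a \emph{strike}, at most one per sender and block. It blacklists any node to which it has given $\kappa$ strikes within one epoch.

\subsubsection*{\bf Output and quotas} Once $N_0$ records have been produced, each node performs its lookups with at most $J=O(S\log S/n^2)$ safe reads. This counts as one further epoch. Put
\[
U=r_0(4\nu MB+5ML)+(n+1)\kappa^2(2B+3nL)+\kappa J.
\]
By \eqref{eq:par}, $U=O^*(S/n)$. In each epoch, a node reads at most $2\nu M$ proposals from any one node, and answers at most $4q^2U/n$ table queries from any one node. It serves at most $n$ recoveries for any one node in total.

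A node performs its reads one after another. Every step is allotted a fixed number $O(nL)$ of rounds, enough for a repair, so the honest nodes remain synchronized. Algorithm~\ref{alg} summarizes the procedure.

\begin{algorithm}
\caption{\textsf{SHIRE}, as run by node $i$}
\label{alg}
\begin{algorithmic}[1]
\State Compute the shares and keys of the input blocks.
\For{$b=0,\dots,\lceil N_0/B\rceil-1$}
\State With probability $\nu$, propose a certificate.
\State Adopt the unanimous proposal, or repair.
\State Read at the coded addresses and form the residuals.
\State Test the parities of all nodes; repair if the test fails.
\State Store the share of block $b$.
\State Obtain a key by cross-examination, or repair.
\State Discard block $b-M+1$.
\EndFor
\State Look up the desired words with safe reads.
\end{algorithmic}
\end{algorithm}

The main step toward Theorem~\ref{thm:main} is the following lemma.

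\begin{lemma}
\label{lem:static}
For a fixed honest set $H$ with $|H|\ge h$, the conclusions of Theorem~\ref{thm:main} hold except with probability $T\,S^{O(1)}2^{-\kappa}$.
\end{lemma}

\subsection{Proof of Soundness}
Consider an \emph{ideal} execution, which differs from the real one only in that each recovery is handed the true block after the symbols have been requested. In this execution the keys are never consulted. We exclude the following events. Each has $T\,S^{O(1)}$ instances, and we bound each instance by $2^{-\kappa}$.

\begin{itemize}
\item[(E1)] A safe read of an honest node is unlucky. Lemma~\ref{lem:read} gives the bound.

\item[(E2)] An epoch has at least $\kappa$ abnormal blocks. Here a block is \emph{normal} if some honest node volunteers for it and all fast reads of honest nodes are lucky. There are at most $7nB$ such reads. Given the past, a block is thus abnormal with probability at most
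\[
e^{-\nu h}+7nB\,2^{-r_0}\le\frac1{2M}.
\]
The event has probability at most $M^\kappa(2M)^{-\kappa}$.

\item[(E3)] In some epoch, an honest node volunteers more than $2\nu M$ times, or more than $4qU/n$ of its first $U$ curves meet the interval of one node. Given the past, a curve meets an interval with probability at most $2q/n$. Chernoff's bound gives $e^{-\nu M/3}$ and $e^{-2qU/(3n)}$, and both are below $2^{-\kappa}$.

\item[(E4)] In Step 2, at least $h/2$ honest nodes have an unlucky read in the same column. The points are fixed after Step 1 and the curves are independent. The probability is at most $2^n(5\cdot2^{-r_0})^{h/2}$, which is below $2^{-\kappa}$ because $r_0\ge\log S$ and $h\ge\gamma n$.

\item[(E5)] In Step 3, some column of the honest nodes' tentative shares and residuals lies outside $\mathcal C_H$, but every component of their parity under the seed of an honest node lies in $\mathcal C_H$. These data are fixed before the seed is drawn. Apply Lemma~\ref{lem:parity} to the span of their image modulo $\mathcal C_H$.

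\item[(E6)] In Step 4 of an honest node, some $j$ answers wrongly on at least $\kappa$ of its unopened seeds, but on none of its opened seeds. At least $\kappa$ pairs then contain a wrong answer. The openings are chosen after the answers, so each such pair escapes independently with probability at most $1/2$.

\item[(E7)] In a recovery by an honest node, a seed kept for an honest node is not injective on $V$. Such a seed and its parity are seen only by these two nodes, and in the ideal execution they influence nothing else. The seed is therefore independent of $V$, and Lemma~\ref{lem:parity} applies.
\end{itemize}

Assume that none of these events occurs. We prove the following invariant by induction on time: \emph{the honest nodes hold true shares and good keys of all stored blocks, no honest node is blacklisted by an honest node, and no honest node exceeds a quota.}

\subsubsection*{\bf Stored blocks} By the invariant, (E7) and Lemma~\ref{lem:recover}, every recovery would return the true block. Hence the real and ideal executions coincide. By Lemma~\ref{lem:read}, each recovery blacklists at least one new node, and only malicious ones. A node therefore recovers at most $n$ times. Every lucky read of a stored block gives the true value. By (E1), all repairs and all final lookups are correct.

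\subsubsection*{\bf New shares} A node that repairs stores its true share. Suppose that the test of an honest node passes. Then no honest node has declared failure, and by (E5) every column of the honest data lies in $\mathcal C_H$. The honest tentative shares are thus shares of one aligned array $\Delta$ with binary fields $\beta$. In particular, the honest nodes answered from the table of $\Delta$ in Step 2. Moreover, their residuals in column $\ell$ lie on some $G'_\ell$ of degree below $dK$ that vanishes at every $\zeta_u$.

We claim that $\Delta$ is valid. This is clear if $\Delta=\Delta^*$, so suppose otherwise. An honest node that repaired in Step 1 or 2 has the same symbol for $\Delta$ as for $\Delta^*$, since it did not declare failure. There are fewer than $K$ such nodes. By (E4), fewer than $h/2$ honest nodes had an unlucky read in column $\ell$. Every other honest node $j$ computed the exact residual $G_\ell(\alpha_j)$ of $\Delta$, by Lemma~\ref{lem:read}. Their number exceeds
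\[
h-K-h/2\ \ge\ h/4\ \ge\ dK.
\]
Hence $G_\ell=G'_\ell$ for every $\ell$, and $\Delta$ is valid by \eqref{eq:valid}. By Lemma~\ref{lem:cert}, the node stores its true share of block $b$.

\subsubsection*{\bf New keys} In Step 4 all honest nodes hold true symbols. Their answers determine the polynomial in each check, so any wrong answer on an opened seed causes a repair, which yields a good key. If there is no such answer, the key is good by (E6).

\subsubsection*{\bf Strikes} Consider a normal block. An honest volunteer computes $\Delta^*$, and every honest node reads its proposal. All honest tentative shares are therefore correct, whether adopted or repaired. In Step 2, each honest node either obtains exact values from its reads or repairs, so its residuals are correct as well. Thus every message of an honest node about a normal block is correct. By (E2), an honest node receives fewer than $\kappa$ strikes per epoch from any honest node, and is never blacklisted.

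\subsubsection*{\bf Quotas} Correct messages pass all checks. A repair in a normal block therefore gives a strike to some node. An honest node can give at most $n\kappa$ strikes per epoch, so by (E2) it repairs at most $(n+1)\kappa$ blocks per epoch. By (E3), it volunteers at most $2\nu M$ times. It thus draws at most $U$ curves in the epoch, and by (E3) again it sends at most $4q^2U/n$ queries to any node. This completes the induction.

\subsection{Complexity}
We bound the work of an honest node in one epoch, still assuming that none of the events occurs.
\begin{itemize}
\item Making proposals costs $O^*(\nu MB)$, and reading them costs $O^*(n\nu ML)$.
\item Its own reads, and its answers to all table queries, cost $O^*(U)$.
\item The rest of Steps 2--4 costs $O^*(L+n^4)$ per block. The node evaluates parities at $O(n^4)$ points, solves $\tau$ linear systems at $O^*(n^3)$ each, and performs $O(n^3)$ interpolations at $O^*(n)$ each.
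\item Its $O(n^2)$ repairs and at most $n$ recoveries cost $O^*(n^2L)$ each. Serving all recoveries of other nodes costs $O^*(n^2L)$.
\end{itemize}
By \eqref{eq:par}, each item totals $O^*(S/n)$. There are $O^*(T/S)$ epochs, so the work, including the input blocks, is $O^*(T/n+|x|)$. Each stored block occupies $O^*(L)$ bits, including its key, and the working space is $O^*(n^2L)$. The memory is therefore $O^*(ML)=O^*(S/n)$. This proves Lemma~\ref{lem:static}.

\subsection{Adaptive Corruptions}
\label{sec:adapt}
The error in Lemma~\ref{lem:static} is small enough for the standard union bound over honest sets. Fix an adaptive adversary. For each $H$ with $|H|\ge h$, consider the static adversary that controls the complement of $H$ and simulates the adaptive one. It plays each of its nodes honestly until that node is corrupted in the simulation, and it gives up if a node of $H$ is corrupted. This reproduces every execution whose final honest set is $H$. Summing over $H$, the failure probability is at most
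\[
2^n\cdot T\,S^{O(1)}2^{-3n}\le T2^{-n},
\]
where we used $n>s^3$. Theorem~\ref{thm:main} follows.

\section{Description of Audited \textsf{SHIRE} and Proof of Theorem~\ref{thm:audit}}
\label{sec:audit}
We choose new parameters, and $O^*$ now refers to $W$, which we may assume is large. Let $s=2^{\lceil\sqrt{\log W}\rceil}$, and pad the width to the next power $s^m$. The added cells do not affect the original ones. Let $e=4\log s$, let $q$ be the least power of two above $2mse$, and let $\E=\F_{q^e}=\F_q(\theta)$. Then $q^m=O^*(w)$ and $|\E|\ge W^4$. Identify the cell indices with $I^m$ as before.

Let $F_0$ be the polynomial map of degree below $s$ in each variable that extends the initial cells. Suppose that $F$ is the corresponding extension before step $t$, and let $\omega_t\in I^m$ represent $2^{k_t}$. The next polynomial in our sequence is $g_t(F(X),F(X+\omega_t))$. It is followed by $m$ more, obtained by applying, for $k=1,\dots,m$, the operation
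\[
F'(X)\ \longmapsto\ \sum_{a\in I}\lambda_a(X_k)\,F'(X)\big|_{X_k=a},
\]
where the $\lambda_a$ are the Lagrange polynomials of $I$. This preserves the values on $I^m$ and reduces the degree in $X_k$ below $s$. The last of these polynomials is therefore the extension after step $t$.

We obtain $F_0,\dots,F_N$, with $N=(m+1)D$, all of total degree below $2ms$. The result is $F_N(0)$. Each value $F_k(p)$ can be computed with work $O^*(1)$ from $F_{k-1}$ at no more than $s$ points determined by $p$. These points lie in $\F_q^m$ whenever $p$ does. A RAM program can thus tabulate all the $F_k$ on $\F_q^m$ in time and memory $O^*(W)$. The nodes run this program with \textsf{SHIRE}.

A node can now obtain an alleged value of $F_k$ at any $p\in\E^m$ with $O^*(1)$ lookups. It writes $p=\pi(\theta)$ with $\deg\pi<e$, and interpolates $F_k\circ\pi$, whose degree is below $q$.

Each node then performs its own audit. It maintains a claim $F_k(p)=v$, starting with $k=N$, $p=0$ and the value found in the table. While $k>0$, it proceeds as follows.
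\begin{itemize}
\item It passes a curve $\psi$ of degree below $s$ through the points on which $F_k(p)$ depends.
\item From $2ms^2$ alleged values, it interpolates a candidate $\hat f$ for $F_{k-1}\circ\psi$, of degree below $2ms^2$.
\item It checks that the values of $\hat f$ at those points yield $v$.
\item It draws a fresh uniform $y\in\E$, and continues with the claim $F_{k-1}(\psi(y))=\hat f(y)$.
\end{itemize}
It checks the last claim directly from $x$. This takes work $O^*(|x|+1)$, since each digit of a cell index depends on only one coordinate of $I^m$. If all checks pass, the node outputs the initial value $v$. If a check fails, or if \textsf{SHIRE} cannot continue within its work bound, the node runs the parallel computation alone.

Suppose that the initial claim is false, and let the adversary choose the answer to every lookup. If a false claim passes its check, then $\hat f\ne F_{k-1}\circ\psi$. Since $y$ is drawn after $\hat f$ is fixed, the next claim is true with probability at most $2ms^2/|\E|$. The node therefore outputs a false result with probability at most $2Nms^2/W^4\le1/W$, however many nodes are malicious.

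The audit makes $O^*(D)$ lookups. As $w\ge n^9$, we can choose $S=T=O^*(W)$ with $S\ge n^9$ so that this number is at most $S/n^2$. If at least $\gamma n$ nodes are honest, Theorem~\ref{thm:main} shows that, except with probability $O^*(W)2^{-n}$, all lookups are correct and the work bounds hold. Every audit then passes, and each honest node has work $O^*(W/n+|x|)$. This proves Theorem~\ref{thm:audit}.

\section*{Appendix A: Proof of Lemma~\ref{lem:log}}
We use path copying, a standard technique for persistent data structures (see \cite{dsst}). The memory is a complete binary tree with one word in each of its $2^{\lceil\log S\rceil}$ leaves. A pointer is the index of a record modulo $R$, where $R$ is a power of two fixed below.

Each record has a data part and a control part. The data part may hold a vertex of the tree, that is, a word or two pointers. The control part holds the index of the record modulo $R$, the state and registers of the program, a constant number of $O(\log S)$-bit counters, a pointer to the current root, and a stack of $O(\log S)$ pointers. One step of \eqref{eq:rec} takes the control part of the previous record, inspects one earlier record selected by it, and appends a new record.

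The first $O(S)$ steps build the tree in postorder from $x$ and zeros. A load follows a path from the root. A store follows the path while pushing the pointers to the siblings, then appends a new leaf and new versions of its ancestors, and finally changes the root pointer. Each instruction thus takes $O(\log S)$ steps. After every $S$ instructions, the current tree is copied in postorder in $O(S)$ steps, and the root pointer is then moved to the copy. Once the program has halted, it executes empty instructions and the copying continues. All these steps are computed by circuits of size $\mathrm{polylog}(S)$.

The initial construction inspects only records at distance $O(S)$. Afterwards, every vertex in use has been appended since the start of the latest completed construction or copy, which lies $O(S\log S)$ records in the past. We take $R\ge S$ to be the least power of two above these distances. Pointers are then unambiguous, and $\sigma$ is the distance to the selected record, reduced modulo $R$ into $\{1,\dots,R\}$.

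The program halts within $N_0=O(T\log S)$ records. For $N\ge N_0$, any word of the final memory is found by following a path from the root pointer in $z_{N-1}$, and this path lies in the last $R$ records.
\end{document}
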